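\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nest}{\textsc{NEST}}
\newcommand{\hold}{Newton Hold}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{NEST: Second-Order Sketching for Least-Squares Feature Selection from Sparse, Unnormalized Streams in Near-Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feature selection when memory is too small to hold one number for each of the $p$ features, so that the features cannot even be normalized. Gradient sketches then favor features of large scale. The scale-free criterion is the \emph{Newton score}, the squared gradient divided by the diagonal entry of the Hessian. We show that finding a large score from separate summaries of the gradient and the Hessian takes $\Omega(p)$ bits. We then give a one-pass sketch that finds all large scores, with a Count Sketch-type space bound in terms of the peak scores of the features over windows of the stream. With it we determine the memory complexity of sparse least squares. Suppose that rows have at most $s$ nonzero entries and arrive in any order, that each of at most $k$ relevant features has energy at least $\lambda\gtrsim\sigma^2\log p$, and that the noise is independent and $\sigma$-sub-Gaussian. Suppose also that the design is integer-valued, that the problem parameters are polynomially bounded, and that the design would have a bounded restricted condition number if it were normalized. Our algorithm, \nest{}, recovers the relevant features exactly in $\mathcal{O}(\log p)$ passes and $\widetilde{\mathcal{O}}(ks+p\sigma^2/\lambda)$ bits. For $s\ge2$ and $ks\le p$, every algorithm with polylogarithmically many passes needs this much memory, up to polylogarithmic factors. If $k\ge\log_2p+2$ and $s\ge 2$, polylogarithmic memory requires $\Omega(\log p/\log\log p)$ passes.
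\end{abstract}

\section{Introduction}

Consider a stream of $n$ labeled rows $(x_t,y_t)$ with $x_t\in\R^p$, in which the labels depend on only $k\ll p$ features. The task is to name those features in far less than $p$ words of memory. This is the regime of word $n$-grams, genomic $k$-mers and click logs. In such data every row is sparse, some features occur millions of times more often than others, and the rows often arrive grouped by topic, organism or time. An offline method would begin by normalizing the columns. Here that step is unavailable, because the column norms alone occupy $p$ words.

MISSION~\cite{mission} and the Weight-Median Sketch~\cite{tai} select features by accumulating gradients in Count Sketch~\cite{ccf}. Aghazadeh et al.~\cite{bear} observed that gradient noise uses up much of such a sketch. They proposed BEAR, which sketches limited-memory BFGS directions, and reported large memory savings from second-order information. They also pointed out an obstacle: even a diagonal Hessian is too large to store. Their work leaves two questions. Can the diagonal of the Hessian be used without being stored? And how much memory does feature selection from such data need?

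For independent samples, Steinhardt and Duchi~\cite{sd} proved a memory--sample trade-off for sparse regression, with an algorithm for identity covariance. Related lower bounds appear in~\cite{bgmnw,ghps}. We know of no earlier algorithm that attains such a trade-off when the scales are unknown and the order is arbitrary. We answer the first question in general and the second for the squared loss. Our contributions are the following.

{\bf Sketch.} We develop \hold{}, a one-pass sketch that lists every feature whose Newton score reaches a threshold. Its space bound has the form of the Count Sketch bound, with squared coordinates replaced by peak Newton scores over windows of the stream (Theorem~\ref{thm:sketch}). The scales of the features enter only through logarithms. We also show that peak scores cannot be replaced by final scores, and that separate summaries of the gradient and the Hessian need $\Omega(p)$ bits (Theorem~\ref{thm:obstacle}).

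{\bf Algorithm.} We build \nest{} (NEwton Score Thresholding) on this sketch. Let rows have at most $s$ nonzero entries, let the noise level be $\sigma$, and let each relevant feature have energy at least $\lambda\gtrsim\sigma^2\log p$. Assume polynomially bounded integer data and a bounded restricted condition number after normalization. Then \nest{} recovers the support in $\mathcal{O}(\log p)$ passes and
\[
\widetilde{\mathcal{O}}\big(ks+p\sigma^2/\lambda\big)
\]
bits, for every order of the rows (Theorem~\ref{thm:main}). Here $\widetilde{\mathcal{O}}$ hides polylogarithmic factors.

{\bf Lower bounds.} For $s\ge2$, $ks\le p$ and polylogarithmically many passes, both terms are necessary up to polylogarithmic factors. This holds even for Gaussian noise and nearly orthogonal columns. If $k$ is at least logarithmic, polylogarithmic memory also requires an almost logarithmic number of passes (Theorem~\ref{thm:lower}).

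\section{Review: Count Sketch and Sample-and-Hold}

Count Sketch is a random linear map that preserves the large coordinates of a vector. Let $z^{tail}$ be $z\in\R^p$ with its $k$ largest coordinates in magnitude removed.

\begin{theorem}[\cite{ccf}]\label{thm:cs}
With $\mathcal{O}\big(\log(p/\delta)\,(k+\|z^{tail}\|^2/\zeta^2)\big)$ counters, Count Sketch estimates every coordinate of $z$ to within $\pm\zeta$ with probability at least $1-\delta$.
\end{theorem}

Sample-and-hold~\cite{gm,ev} is a nonlinear alternative. It samples the incoming mass at a fixed rate and counts an item exactly once the item has been sampled. Cohen, Cormode and Duffield~\cite{ccd} extended it to signed increments $\Delta$, for counters that evolve as $W\leftarrow\max\{0,W+\Delta\}$. The size of their sample depends on the current values of the counters and not on the total mass that has passed through them. The same recursion is the CUSUM statistic of Page~\cite{page}. We use their sampling idea below, and we prove the properties that we need.

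\section{Second-Order Scores for Feature Selection}\label{sec:model}

Let $X\in\R^{n\times p}$ have rows $x_t$ and columns $X_j$, and let $f(\beta)=\frac12\|y-X\beta\|^2$. At a point with residual $r=y-X\beta$, a Newton step on coordinate $j$ lowers $f$ by half of
\begin{equation}\label{eq:score}
\Gamma_j=\frac{G_j^2}{H_j},\qquad G_j=\ip{X_j}{r}=-\nabla_jf(\beta),\qquad H_j=\|X_j\|^2=\nabla^2_{jj}f(\beta).
\end{equation}
We call $\Gamma_j$ the \emph{Newton score}. It does not change when column $j$ is rescaled, and it is the usual criterion in correlation screening~\cite{fanlv}.

Both $G_j$ and $H_j$ are sums over the stream, which suggests an abstract problem. A stream consists of at most $N$ \emph{updates} $(j,g,h)$, where $j\in[p]$ and $g,h$ are integers with $|g|\le V$ and $1\le h\le V$. A \emph{window} $I$ is a set of consecutive updates. Let $G_j(I)$ and $H_j(I)$ be the sums of $g$ and $h$ over the updates to $j$ in $I$. With $0/0=0$, define
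\[
\Gamma_j(I)=\frac{G_j(I)^2}{H_j(I)},\qquad \Gamma_j^*=\max_I\Gamma_j(I).
\]
The score $\Gamma_j$ is the value on the whole stream, and $\Gamma_j^*$ is the \emph{peak score}. In least squares, each nonzero entry $x_{tj}$ produces the update $(j,x_{tj}r_t,x_{tj}^2)$.

For the regression problem we make the following assumptions. Write $\bar X$ for $X$ with its columns scaled to unit norm.
\begin{enumerate}
\item[A1.] The entries of $X$ are integers in $[-U,U]$, no column is zero, and each row has at most $s$ nonzero entries.
\item[A2.] For every set $T$ of at most $131\kappa^2k$ columns, the eigenvalues of $\bar X_T^\top\bar X_T$ lie in $[\phi,L]$, where $\kappa=L/\phi$.
\item[A3.] The labels are $y=X\beta^*+w$. The support $S$ of $\beta^*$ has size at most $k$, and $\|\beta^*\|_\infty\le U\sigma$. The $w_t$ are independent and satisfy $\E e^{aw_t}\le e^{a^2\sigma^2/2}$ for all real $a$, where $\sigma>0$.
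\item[A4.] Every $j\in S$ has energy $(\beta_j^*)^2\|X_j\|^2\ge\lambda$.
\end{enumerate}
The matrix $X$, including the order of its rows, is otherwise arbitrary. Assumption A2 concerns the whole data set, and nothing is assumed about its parts. Note that $\phi\le1\le L$.

An algorithm is given the parameters in A1--A4 and reads the same rows in the same order in every pass. Its memory is the number of bits that it retains between rows, or between updates in the abstract problem. Arithmetic within a step is exact. The output is a function of the final state and of the random bits.

\section{Challenges of Sketching the Hessian Diagonal}

There are two immediate approaches, and each loses a large factor.

The first is to sketch the gradient. Suppose that the columns are orthogonal, the noise has variance $\sigma^2$, and feature $i$ has energy $\lambda$. The noise contributes $\sigma^2\sum_jH_j$ to $\E\|G\|^2$, while the signal in $G_i^2$ is $\lambda H_i$. The bound of Theorem~\ref{thm:cs} is therefore $p\sigma^2/\lambda$ times the ratio of the average $H_j$ to $H_i$. For a rare or small-scale feature this can exceed $p$. A limited-memory BFGS direction is a linear combination of recent gradients and steps, so it does not rescale the features individually.

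The second uses the Cauchy--Schwarz bound $\Gamma_j\le\sum_{t:\,x_{tj}\ne0}r_t^2$ and finds the large right-hand sides with a frequent-items algorithm~\cite{mg}. This is scale-free, but it allows no cancellation in the noise. Its noise term is $\sigma^2/\lambda$ times the number of nonzero entries of $X$, where we want $\sigma^2/\lambda$ times $p$.

Methods that do normalize either keep a scale for each feature~\cite{rml} or store second moments in a separate sketch~\cite{spring}. The next theorem shows why a separate sketch cannot work in general. Part (a) is in the spirit of the lower bounds of Guha, Indyk and McGregor for information divergences~\cite{gim}.

\begin{theorem}\label{thm:obstacle}
(a) Suppose that one feature has score at least $1$ and all other scores sum to at most $1$. Identifying that feature in $P$ passes with probability $0.9$ requires $\Omega(p/P)$ bits, already for $N\le2p$ and $V=p$.

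(b) Consider the instances that satisfy A1--A4 with $k=s=\phi=L=\sigma=1$, $n=p$, $U=\lceil\sqrt p\,\rceil$ and $\lambda=U^2$. If one party knows $X^\top y$ and another knows $X^\top X$, they must exchange $\Omega(p)$ bits to find $S$ with probability $0.9$.
\end{theorem}

Part (b) covers every method that sees the data only through linear measurements of full gradients, since
\[
\ip{v}{\nabla f(\beta)}=\ip{v}{X^\top X\beta}-\ip{v}{X^\top y}.
\]
If $v$ and $\beta$ are chosen adaptively and have $\mathcal{O}(\log p)$-bit fixed-point entries, such a method needs $\Omega(p/\log p)$ measurements in total. On the same instances \nest{} uses polylogarithmic memory. Part (b) does not cover methods that react to individual minibatches, and its hard instances use bounded noise that is not Gaussian.

A successful sketch must therefore combine gradient and curvature before they are summed. By part (a), its guarantee must also involve more than the final scores.

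\section{The \nest{} Algorithm}

{\bf The sketch.} The starting point is the identity
\[
\frac{G^2}{H}=\max_{a\in\R}\,(2aG-a^2H).
\]
For a fixed trial weight $a$, the right-hand side is a sum of \emph{gains} $2ag-a^2h$, one for each update. The term $-a^2h$ charges a feature for its own curvature. A large, noisy feature therefore loses its gains quickly, while a relevant feature keeps them. We apply signed sample-and-hold to these gains for every $a$ in
\[
\mathcal{A}=\{\pm2^i:\ i\in\mathbb{Z},\ |i|\le i_0\},\qquad i_0=\lceil\log_2(NV)\rceil.
\]

Algorithm~\ref{alg:hold} gives the details. A \emph{token} is a triple $(j,a,c)$ consisting of a feature, a trial weight and a positive \emph{credit}. A feature that collects many tokens is \emph{pinned}, and from then on only its name is kept. The sketch never learns $H_j$.

\begin{algorithm}[t]
\caption{\hold{} with threshold $\lambda$ and failure probability $\delta$}
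\label{alg:hold}
\begin{algorithmic}
\STATE {\bf Initialize:} no tokens; $\ell=\ln(3pN/\delta)$, $\rho=2\ell/\lambda$, $Q=\lceil4e\ell|\mathcal{A}|\rceil$.
\FOR{each update $(j,g,h)$ such that $j$ is not pinned}
\STATE 1. For each $a\in\mathcal{A}$, compute the gain $\Delta_a=2ag-a^2h$.
\STATE 2. Add $\Delta_a$ to the credit of every token $(j,a,c)$. Delete the tokens whose credit is now $\le0$.
\STATE 3. For each $a$ with $\Delta_a>0$, draw $n_a\sim\mathrm{Poisson}(\rho\Delta_a)$.
\STATE 4. If $\sum_an_a$ plus the number of tokens of $j$ is at least $Q$, pin $j$ and delete its tokens.
\STATE 5. Otherwise, for each such $a$, create $n_a$ tokens $(j,a,c)$ with independent $c$ uniform in $(0,\Delta_a]$.
\ENDFOR
\STATE {\bf Return:} the features that are pinned or hold a token.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
Fix any stream of updates, $\lambda>0$ and $\delta\le1/10$, and let $\Lambda=\ln(pNV/\delta)$. With probability at least $1-\delta$, \hold{} returns every feature with $\Gamma_j\ge\lambda$ and never stores more than
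\[
\mathcal{O}\Big(\Lambda^2\Big(1+\sum_{j=1}^p\min\{1,\Gamma_j^*/\lambda\}\Big)\Big)
\]
words of $\mathcal{O}(\Lambda)$ bits. Each update takes $\mathcal{O}(\Lambda^2)$ arithmetic operations, dictionary operations and random draws.
\end{theorem}

For every $k$, the sum is at most $k+\lambda^{-1}\sum_{j\notin\text{top-}k}\Gamma_j^*$. This is the form of Theorem~\ref{thm:cs}, with $z_j^2$ replaced by $\Gamma_j^*$. A second pass computes the exact scores of the returned features.

Peak scores are useful because noise has a small peak score on every feature, whatever the scale of the feature and the order of the rows. This gives one-pass screening with no assumption on correlations.

\begin{corollary}\label{cor:screen}
Let $X$ satisfy A1. Let $r=u+w$ have integer entries in $[-U,U]$, where $u$ is fixed and $w$ is noise as in A3. Put $\Lambda=\ln(npU/\delta)$ with $\delta\le1/10$. With probability at least $1-\delta$, one pass and
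\[
\mathcal{O}\big(\Lambda^2\big(1+(s\|u\|^2+p\sigma^2\Lambda)/\lambda\big)\big)
\]
words suffice to list all $j$ with $\ip{X_j}{r}^2\ge\lambda\|X_j\|^2$.
\end{corollary}

{\bf Selecting features.} With correlated features, a relevant feature may have a small score until others have been fitted. \nest{} therefore alternates between finding large scores and updating a sparse weight vector. It takes diagonally preconditioned gradient steps and applies the thresholding rule
\[
\psi_\vartheta(z)=
\begin{cases}
0,&|z|\le\vartheta,\\
z-\vartheta\operatorname{sign}(z),&\vartheta<|z|\le2\kappa\vartheta,\\
z,&|z|>2\kappa\vartheta.
\end{cases}
\]
Geometrically decreasing thresholds are a standard device~\cite{xz,ndaoud}, as is leaving large values unshrunk~\cite{fanli}. A feature with weight zero can change only if its score is large, so the sketch lets us carry out each step without seeing the other features.

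Algorithm~\ref{alg:nest} works in units where $\sigma=1$. It uses the parameters
\begin{equation}\label{eq:schedule}
R_l=2\sqrt{kn}\,U^2\Big(1-\frac1{8\kappa}\Big)^l,\qquad
\vartheta_*=\frac{\sqrt\lambda}{8\kappa},\qquad
\vartheta_l=\max\Big\{\vartheta_*,\frac{R_l}{4\kappa\sqrt k}\Big\}.
\end{equation}
Let $l_*$ be the first index with $R_{l_*}\le\vartheta_*/2$. The precision $q$ is the largest power of two that is at most $1/(16\kappa^2\sqrt{np}\,U)$.

\begin{algorithm}[t]
\caption{\nest{}}
\label{alg:nest}
\begin{algorithmic}
\STATE {\bf Initialize:} $\beta=0$. Divide $\lambda$ by $\sigma^2$. Whenever a label is read, divide it by $\sigma$ and round it to a multiple of $q$.
\FOR{$l=0,\dots,l_*$}
\STATE 1. Start a new \hold{} with threshold $(L\vartheta_l/q)^2$ and failure probability $\delta/(2l_*+2)$.
\STATE 2. First pass: compute $r_t=y_t-\ip{x_t}{\beta}$ and feed it $(j,\,x_{tj}r_t/q,\,x_{tj}^2)$ for each $x_{tj}\ne0$.
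\STATE 3. Let $\mathcal{C}$ be the union of the returned list and $\supp\beta$.
\STATE 4. Second pass: compute $G_j=\ip{X_j}{r}$ and $H_j=\|X_j\|^2$ for $j\in\mathcal{C}$.
\STATE 5. For $j\in\mathcal{C}$, set $z_j=\sqrt{H_j}\,\beta_j+G_j/(L\sqrt{H_j})$.
\STATE 6. For $j\in\mathcal{C}$, set $\beta_j=\psi_{\vartheta_l}(z_j)/\sqrt{H_j}$, rounded to the nearest multiple of $q$.
\ENDFOR
\STATE {\bf Return:} $\hat\beta=\sigma\beta$.
\end{algorithmic}
\end{algorithm}

\medskip
\noindent{\bf Convergence Analysis.} The following theorem is our main upper bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Assume A1--A3, let $\delta\le1/10$ and $\Lambda=\ln(npU\kappa/\delta)$, and let $C\sigma^2\Lambda/\phi^2\le\lambda\le nU^4\sigma^2$. Then \nest{} makes $\mathcal{O}(\kappa\Lambda)$ passes and, with probability at least $1-\delta$:
\begin{enumerate}
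\item[(i)] it stores at most
\[
\mathcal{O}\Big(\Lambda^2\kappa^2ks+\Lambda^3\,\frac{p\sigma^2}{\phi^2\lambda}\Big)
\]
words of $\mathcal{O}(\Lambda)$ bits;
\item[(ii)] its output satisfies $\|X(\hat\beta-\beta^*)\|^2\le Lk\lambda$;
\item[(iii)] if A4 also holds, then $\supp\hat\beta=S$.
\end{enumerate}
\end{theorem}

The upper limit on $\lambda$ loses nothing, since A1 and A3 allow no larger energy. Stopping the algorithm when it exceeds the bound in (i) makes that bound hold with certainty. For constant $\kappa$, parts (i) and (ii) give a memory--accuracy trade-off that does not need A4. With $m$ words, where $\widetilde{\mathcal{O}}(ks)\le m\le p$, the total prediction error is $\widetilde{\mathcal{O}}(k\sigma^2p/m)$.

\section{Lower Bounds}

The lower bounds allow unlimited computation and free access to a random string.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge2\sigma^2$. Suppose that an algorithm with $P$ passes and $M$ bits finds $S$ with probability at least $0.9$ on every instance that satisfies A1--A4 with $\phi=0.9$, $L=1.1$ and $\mathcal{N}(0,\sigma^2)$ noise. It is enough that this hold for $n$ and $U$ up to a fixed polynomial in $p$ and $\lambda/\sigma^2$. Then:
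\begin{enumerate}
\item[(a)] if $s\ge2$ and $ks\le p$, then $M=\Omega\big(ks/(P\log p)\big)$;
\item[(b)] for all $k,s\ge1$, $M=\Omega\big(p\sigma^2/(P\lambda\log(\lambda/\sigma^2))\big)$;
\item[(c)] if $s\ge2$, $k\ge P+2$ and $P\le\log_2p$, then $M=\Omega(p^{1/P}/P^4)$.
\end{enumerate}
\end{theorem}

Part (b) is the known cost of noise~\cite{sd,bgmnw}, which we derive in our model to complete the comparison. Part (a) comes from the unknown scales: on its hard instances, the column norms would reveal $S$ at once. Part (c) shows that one pass needs $\Omega(p)$ bits already for $k=3$ and $s=2$. For $k\ge\log_2p+2$, it also shows that polylogarithmic memory needs $\Omega(\log p/\log\log p)$ passes. Theorems~\ref{thm:main} and~\ref{thm:lower} together give the following.

\begin{corollary}
Fix constants $\phi\le0.9$ and $L\ge1.1$. Let $s\ge2$ and $ks\le p$. Let $\lambda/\sigma^2$ be at most polynomial in $p$ and at least a sufficiently large multiple of $\log p$, and let $n$ and $U$ range up to a sufficiently large polynomial in $p$. Under A1--A4, the memory needed to recover $S$ with probability $0.9$ in polylogarithmically many passes is $ks+p\sigma^2/\lambda$ bits, up to polylogarithmic factors.
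\end{corollary}

\section{Discussion and Conclusion}

The diagonal of the Hessian can be used without being stored. Separate summaries of the gradient and the Hessian need linear space, but sampling the gains of trial Newton steps needs only as much space as the peak scores dictate. For sparse least squares under A1--A4 with bounded $\kappa$, this gives the optimal memory up to polylogarithmic factors. The cost of noise is the same as for normalized features. Unknown scales in an arbitrary order add about $s$ words for each selected feature.

Several questions remain. Our bounds are not tight in $\kappa$ or in the logarithmic factors. \hold{} accepts gradients and positive curvatures from any loss, but we have proved end-to-end recovery only for the squared loss. Theorem~\ref{thm:lower}(c) uses an adversarial order, so a single pass may suffice when the order is random. Finally, our results are theoretical, and we have not compared \nest{} with BEAR or MISSION experimentally.

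\section*{Proofs}

\noindent{\bf Theorem~\ref{thm:obstacle}.} In unique disjointness, two parties hold sets $A,B\subseteq[p]$ with $|A\cap B|\le1$ and must decide whether the sets intersect. This takes $\Omega(p)$ bits of randomized communication~\cite{ks,razborov}. A proposed common element can be checked with $\mathcal{O}(\log p)$ bits. Hence finding the common element, when there is one, also takes $\Omega(p)$ bits.

\begin{proof}[Proof of (a)]
The first party issues $(j,1,1)$ for each $j\in A$. The second issues $(j,0,p)$ for each $j\notin B$. A common element has score $1$, and every other score is at most $1/p$. The parties simulate $P$ passes by sending the memory state at most $2P$ times.
\end{proof}

\begin{proof}[Proof of (b)]
Let $X$ be diagonal, with $X_{jj}=1$ for $j\in B$ and $X_{jj}=U$ otherwise. The holder of $B$ knows $X^\top X$. The holder of $A$ draws independent uniform signs $\epsilon_j$, and sets $(X^\top y)_j=U\epsilon_j$ for $j\in A$ and $(X^\top y)_j=0$ otherwise.

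Suppose that $A\cap B=\{i\}$. Then $y_i=U\epsilon_i$, while $y_j=\epsilon_j$ for $j\in A\setminus B$ and $y_j=0$ for $j\notin A$. Conditionally on $\epsilon_i$, this instance satisfies A1--A4 with $S=\{i\}$ and $\beta_i^*=U\epsilon_i$, and each noise variable is zero or a uniform sign. Finding $S$ finds the common element.
\end{proof}

\noindent{\bf Theorem~\ref{thm:sketch}.} We first study the process without pinning. We couple it with the algorithm so that the two agree on each feature until that feature is pinned.

For a feature $j$ and $a\in\mathcal{A}$, let $W_{j,a}$ start at zero and change to $\max\{0,W_{j,a}+\Delta_a\}$ at each update to $j$. By induction, $W_{j,a}$ is the maximum of $2aG_j(I)-a^2H_j(I)$ over the windows $I$ that end at the current time, including the empty window. Consequently
\begin{equation}\label{eq:W}
W_{j,a}\le\Gamma_j^*\ \text{ at all times},\qquad W_{j,a}\ge2aG_j-a^2H_j\ \text{ at the end}.
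\end{equation}

\begin{lemma}\label{lem:poisson}
Without pinning, at any fixed time the credits of the tokens $(j,a,\cdot)$ form a Poisson process of rate $\rho$ on $(0,W_{j,a}]$. These processes are independent for different pairs $(j,a)$.
\end{lemma}

\begin{proof}
We use induction on the updates, writing $W=W_{j,a}$ and $\Delta=\Delta_a$. If $\Delta>0$, the old credits move to $(\Delta,W+\Delta]$, and the new ones form an independent Poisson process of rate $\rho$ on $(0,\Delta]$. If $\Delta\le0$, the surviving credits are the shifted process restricted to $(0,W+\Delta]$, which is empty when $W+\Delta\le0$. Different pairs use independent randomness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
\emph{Large scores are returned.} Let $\Gamma_j\ge\lambda$. Then $G_j\ne0$, so $1/(NV)\le|G_j|/H_j\le V$. Hence some $a\in\mathcal{A}$ equals $\alpha G_j/H_j$ with $\alpha\in(1/2,1]$. By \eqref{eq:W}, at the end of the stream
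\[
W_{j,a}\ge(2\alpha-\alpha^2)\Gamma_j\ge3\lambda/4.
\]
If $j$ is not returned, then it has no token in the process without pinning. By Lemma~\ref{lem:poisson}, this has probability at most $e^{-3\rho\lambda/4}\le e^{-\ell}$. The total over all $j$ is at most $\delta/3$.

\emph{Space.} A Poisson variable $Z$ with mean $\mu$ satisfies
\[
\Prob(Z\ge x)\le(e\mu/x)^x\le2^{-x}\qquad\text{for }x\ge2e\mu.
\]
Call $j$ \emph{light} if $\Gamma_j^*\le\lambda$. Without pinning, the number of tokens of a light feature at a fixed time is Poisson with mean at most
\[
\rho|\mathcal{A}|\Gamma_j^*\le\frac{Q}{2e}\cdot\frac{\Gamma_j^*}{\lambda}\le\frac{Q}{2e}.
\]
Each update can pin only its own feature. So the probability that any light feature is ever pinned is at most $N2^{-Q}\le Ne^{-\ell}\le\delta/3$.

The total number of tokens of light features is also Poisson at each time. By the same tail bound, it stays below
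\[
Q+Q\sum_{j\text{ light}}\Gamma_j^*/\lambda
\]
throughout, except with probability $\delta/3$. Every other feature occupies $\mathcal{O}(Q)$ words. Since $Q=\mathcal{O}(\Lambda^2)$, the space bound follows. An update touches $|\mathcal{A}|$ gains and $\mathcal{O}(Q)$ tokens, which gives the time bound.

\emph{Word size.} All gains are multiples of $4^{-i_0}$. Rounding each new credit up to such a multiple therefore changes no deletion decision. By \eqref{eq:W}, credits are at most $\Gamma_j^*\le NV^2$. Thus a token fits in $\mathcal{O}(\Lambda)$ bits.
\end{proof}

For an interval $I$ of rows, let $X_{j,I}$ be the column $X_j$ with its entries outside $I$ set to zero.

\begin{lemma}\label{lem:peak}
Let each row of $X$ have at most $s$ nonzero entries, and let $r=u+w$. Suppose that $|\ip{X_{j,I}}{w}|\le\nu\|X_{j,I}\|$ for all $j$ and $I$. Then the updates $(j,x_{tj}r_t,x_{tj}^2)$ satisfy
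\[
\sum_j\Gamma_j^*\le2p\nu^2+2s\|u\|^2.
\]
\end{lemma}

\begin{proof}
The updates to $j$ in a window are those from some interval $I$ of rows. By the hypothesis and the Cauchy--Schwarz inequality,
\[
\frac{\ip{X_{j,I}}{r}^2}{\|X_{j,I}\|^2}\le2\nu^2+2\sum_{t:\,x_{tj}\ne0}u_t^2.
\]
Take the maximum over $I$ and sum over $j$. Each $u_t^2$ occurs at most $s$ times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:screen}]
For a fixed nonzero vector $v$, we have $\Prob(|\ip{v}{w}|>x\sigma\|v\|)\le2e^{-x^2/2}$. There are at most $pn^2$ vectors $X_{j,I}$. So the hypothesis of Lemma~\ref{lem:peak} holds with $\nu^2=2\sigma^2\ln(4pn^2/\delta)$, except with probability $\delta/2$. Now apply Theorem~\ref{thm:sketch} with failure probability $\delta/2$.
\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.} We work in units where $\sigma=1$, with the rounded labels, and we absorb their rounding error into $w$. This error has Euclidean norm at most $q\sqrt n\le1$. We use the normalized weights $b_j=\|X_j\|\beta_j$ and $b_j^*=\|X_j\|\beta_j^*$.

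\emph{The noise event.} Let $\Pi_S$ be the orthogonal projection onto the span of the columns in $S$. Consider the following fixed vectors:
\begin{itemize}
\item all $X_{j,I}$;
\item the $n$ coordinate vectors;
\item the $p$ vectors $(\mathrm{Id}-\Pi_S)\bar X_j$, which have norm at most $1$;
\item the rows of $(\bar X_S^\top\bar X_S)^{-1}\bar X_S^\top$, which have norm at most $\phi^{-1/2}$.
\end{itemize}
There are at most $4pn^2$ of them. With probability at least $1-\delta/2$, each such vector $v$ satisfies
\[
|\ip{v}{w}|\le\nu\|v\|,\qquad\nu=1+\sqrt{2\ln(16pn^2/\delta)}.
\]
We fix a realization of the noise in this event. We choose $C$ so that $\nu\le\phi\sqrt\lambda/16$.

Let $\bar b$ be the least-squares fit of $y$ on the columns $\bar X_S$, extended by zero. Put
\[
\xi=\bar X^\top(y-\bar X\bar b)/L=\bar X^\top(\mathrm{Id}-\Pi_S)w/L.
\]
Then
\begin{equation}\label{eq:oracle}
\|\bar b-b^*\|_\infty\le\frac{\nu}{\sqrt\phi}\le\frac{\sqrt\lambda}{16},\qquad
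\xi_j=0\ \ (j\in S),\qquad
|\xi_j|\le\frac\nu L\le\frac{\vartheta_*}2\ \ (j\notin S).
\end{equation}
We first analyze a step that is applied to all $p$ coordinates. Let $K=\lceil64\kappa^2k\rceil$, so that $k+2K\le131\kappa^2k$.

\begin{lemma}\label{lem:step}
Let $\vartheta\ge\vartheta_*$. Suppose that $|\supp b\setminus S|\le K$ and $\|b-\bar b\|\le4\kappa\sqrt k\,\vartheta$. Put
\[
z=b+\bar X^\top(y-\bar Xb)/L,\qquad b_j^+=\psi_\vartheta(z_j),
\]
and let $k_\vartheta$ be the number of $j\in S$ with $|\bar b_j|<4\kappa\vartheta$. Then $|\supp b^+\setminus S|\le K$ and
\[
\|b^+-\bar b\|\le\Big(1-\frac1{2\kappa}\Big)\|b-\bar b\|+\vartheta\sqrt{k_\vartheta}.
\]
If moreover $\|b-\bar b\|\le\vartheta/2$, then $\supp b^+\subseteq S$.
\end{lemma}

\begin{proof}
Let $d=b-\bar b$ and $v=(\mathrm{Id}-\bar X^\top\bar X/L)d$, so that $z=\bar b+v+\xi$. By A2, for every $T\supseteq\supp d$ with $|T|\le k+2K$,
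\begin{equation}\label{eq:contract}
\|v_T\|\le(1-1/\kappa)\|d\|.
\end{equation}

Let $F=\{j\notin S:|v_j|>\vartheta/2\}$. By \eqref{eq:oracle}, $\supp b^+\subseteq S\cup F$. Suppose that $|F|\ge K$. Apply \eqref{eq:contract} to $\supp d$ together with $K$ elements of $F$. This gives
\[
K\vartheta^2/4<\|d\|^2\le16\kappa^2k\vartheta^2,
\]
which contradicts the choice of $K$. Hence $|F|<K$. If $\|d\|\le\vartheta/2$, then \eqref{eq:contract} with $T=\supp d\cup\{j\}$ gives $|v_j|\le\vartheta/2$ for every $j$, so $F$ is empty.

Next we bound the error in each coordinate. Let $j\notin S$. If $|z_j|\le2\kappa\vartheta$, then $|b_j^+|=\max\{0,|z_j|-\vartheta\}\le|v_j|$. Otherwise $|v_j|>(2\kappa-\frac12)\vartheta\ge\kappa\vartheta$, and therefore
\[
|b_j^+|\le|v_j|+\vartheta/2\le\Big(1+\frac1{2\kappa}\Big)|v_j|.
\]

Now let $j\in S$, so that $z_j-\bar b_j=v_j$. Thresholding moves $z_j$ by at most $\vartheta$, and it does so only if $|z_j|\le2\kappa\vartheta$. If this happens while $|\bar b_j|\ge4\kappa\vartheta$, then $|v_j|\ge2\kappa\vartheta$, so $\vartheta\le|v_j|/(2\kappa)$.

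In all cases,
\[
|b_j^+-\bar b_j|\le\Big(1+\frac1{2\kappa}\Big)|v_j|+\vartheta\,\mathbf{1}\{j\in S,\ |\bar b_j|<4\kappa\vartheta\}.
\]
The left-hand side vanishes outside $T=S\cup\supp b\cup F$, and $|T|\le k+2K$. The claim follows from \eqref{eq:contract}, the triangle inequality, and $(1+\frac1{2\kappa})(1-\frac1\kappa)\le1-\frac1{2\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The sketch reproduces the full step.} If $b_j=0$, then $\psi_{\vartheta_l}(z_j)\ne0$ only if $G_j^2/H_j>L^2\vartheta_l^2$. In iteration $l$ the residual is fixed before the sketch draws its randomness, so Theorem~\ref{thm:sketch} applies. By a union bound, all the sketches succeed with probability at least $1-\delta/2$. On that event, each iteration performs the step of Lemma~\ref{lem:step} and then rounds the nonzero weights.

\emph{Passes and rounding.} We have $R_0\ge2\sqrt{k\lambda}>\vartheta_*/2$ and $\vartheta_*\ge2/\kappa$. Hence $l_*=\mathcal{O}(\kappa\Lambda)$, and $R_l\ge\frac78\cdot\frac{\vartheta_*}2\ge\frac1{2\kappa}$ for $l\le l_*$. Rounding the weights changes $b$ by at most
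\[
q\sqrt{np}\,U\le\frac1{16\kappa^2}\le\frac{R_l}{8\kappa}
\]
in Euclidean norm, and it creates no nonzero coordinate.

\emph{Part (ii).} Let $b^{(l)}$ be the iterate at the start of iteration $l$, and put
\[
R_l'=4\kappa\sqrt k\,\vartheta_l=\max\{R_l,\sqrt{k\lambda}/2\}.
\]
We claim that $\|b^{(l)}-\bar b\|\le R_l'$ and $|\supp b^{(l)}\setminus S|\le K$. For $l=0$ this follows from $\|b^*\|\le\sqrt{kn}\,U^2=R_0/2$ and \eqref{eq:oracle}. If the claim holds for $l$, then Lemma~\ref{lem:step} preserves the bound on the support and gives
\begin{equation}\label{eq:rec}
\|b^{(l+1)}-\bar b\|\le\Big(1-\frac1{2\kappa}\Big)R_l'+\frac{R_l'}{4\kappa}+\frac{R_l'}{8\kappa}=\Big(1-\frac1{8\kappa}\Big)R_l'\le R_{l+1}'.
\end{equation}
By \eqref{eq:oracle}, it follows that
\[
\|b^{(l)}-b^*\|\le R_l'+\sqrt{k\lambda}/16\le\tfrac98R_l'.
\]
This difference has at most $k+K$ nonzero coordinates. So A2 yields
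\begin{equation}\label{eq:u}
\|\bar X(b^{(l)}-b^*)\|^2\le2L(R_l')^2.
\end{equation}
At $l=l_*+1$ we have $R_l'=\sqrt{k\lambda}/2$, which proves (ii).

\emph{Part (iii).} Under A4, \eqref{eq:oracle} gives $|\bar b_j|\ge\sqrt\lambda/2=4\kappa\vartheta_*$ for all $j\in S$. Thus $k_{\vartheta_*}=0$. We claim that now $\|b^{(l)}-\bar b\|\le R_l$ for all $l$. This holds for $l=0$. If $\vartheta_l>\vartheta_*$, then $R_l'=R_l$ and \eqref{eq:rec} gives the induction step. If $\vartheta_l=\vartheta_*$, then Lemma~\ref{lem:step} bounds the next error by
\[
\Big(1-\frac1{2\kappa}\Big)R_l+\frac{R_l}{8\kappa}\le R_{l+1}.
\]
In the last iteration the error is at most $\vartheta_*/2$, so the lemma shows that the output is supported in $S$. The final error is smaller than $|\bar b_j|$ for every $j\in S$, so no element of $S$ is missing.

\emph{Part (i).} In iteration $l$ the residual is $w+u$, where $u=\bar X(b^*-b^{(l)})$. The factor $1/q$ in the updates scales the scores and the threshold equally. By Lemma~\ref{lem:peak} and \eqref{eq:u}, the sum of the peak scores divided by the threshold is at most
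\[
\frac{2p\nu^2+4sL(R_l')^2}{L^2\vartheta_l^2}\le\frac{128\,p\nu^2}{\phi^2\lambda}+64\kappa^2ks.
\]
Since $\nu^2=\mathcal{O}(\Lambda)$, Theorem~\ref{thm:sketch} gives the stated number of words for the sketch. The current row, the weight vector and the sums for $\mathcal{C}$ fit within the same bound.

Finally, all labels, weights and residuals are multiples of $q=e^{-\mathcal{O}(\Lambda)}$. Their magnitudes are $e^{\mathcal{O}(\Lambda)}$, by A1, A3, the noise event and the bounds on the iterates. Hence the updates are integers, we may take $N=np$ and $V=e^{\mathcal{O}(\Lambda)}$, and every stored number has $\mathcal{O}(\Lambda)$ bits.
\end{proof}

\noindent{\bf Theorem~\ref{thm:lower}.} Parts (a) and (b) follow from one communication bound. It is a variant of the distributed data-processing inequality of Braverman et al.~\cite{bgmnw}, and it uses the direct-sum method of Bar-Yossef et al.~\cite{bjks}. We give a short direct proof.

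\begin{lemma}\label{lem:planted}
Let $\mu_0$ and $\mu_1$ be distributions such that the density $\omega=d\mu_1/d\mu_0$ exists and is at most $4$. A hidden set $J$ contains one uniformly random element from each of $k$ disjoint blocks of size $d\ge2$. Each of $m$ players receives a variable $\xi_{ij}$ for each of the $kd$ coordinates $j$. Given $J$, these variables are independent, with law $\mu_1$ for $j\in J$ and law $\mu_0$ otherwise. Any randomized protocol in which the players broadcast messages and output $J$ with probability at least $2/3$ must communicate $\Omega(kd)$ bits.
\end{lemma}

\begin{proof}
By averaging, we may assume that the protocol is deterministic. Suppose that it sends at most $B$ bits, and let $Z$ be its transcript. For any set $J$ of coordinates, let $P_J$ be the law of $Z$ when exactly the coordinates in $J$ have law $\mu_1$.

Fix $J$, and take all expectations under these inputs. For $j\notin J$ define
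\[
a_{ij}=\E[\omega(\xi_{ij})\mid Z]-1,\qquad v_j=\sum_{i=1}^m\E\,a_{ij}^2.
\]
Since $0\le\omega\le4$, Pinsker's inequality gives $\E\,a_{ij}^2\le8\,\mathrm{I}(\xi_{ij};Z)$, where $\mathrm{I}$ is mutual information in nats. The inputs are independent, so these informations sum to at most the entropy of $Z$. Therefore
\begin{equation}\label{eq:info}
\sum_{j\notin J}v_j\le8(B+1).
\end{equation}

The inputs that produce a given transcript form a product set across the players. So the players' inputs remain independent given $Z$. This has two consequences. First,
\[
\frac{dP_{J\cup\{j\}}}{dP_J}=\E\Big[\prod_i\omega(\xi_{ij})\,\Big|\,Z\Big]=\prod_i(1+a_{ij}).
\]
Second, for $i\ne i'$,
\[
\E\,a_{ij}a_{i'j}=\E\big[(\omega(\xi_{ij})-1)(\omega(\xi_{i'j})-1)\big]=0,
\]
and hence $\E(\sum_ia_{ij})^2=v_j$.

For any numbers $a_i\ge-1$,
\[
\prod_i(1+a_i)\ge1-\Big|\sum_ia_i\Big|-4\sum_ia_i^2.
\]
Indeed, this is trivial if $\sum_ia_i^2\ge1/4$. Otherwise all $|a_i|\le1/2$, and it follows from $\ln(1+a_i)\ge a_i-a_i^2$ and $e^x\ge1+x$. We conclude that
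\[
\TV(P_J,P_{J\cup\{j\}})=\E\max\Big\{0,\,1-\prod_i(1+a_{ij})\Big\}\le\min\{1,\sqrt{v_j}+4v_j\}\le5\sqrt{v_j}.
\]

Now draw $J$ as in the statement, and draw $j$ uniformly among the $k(d-1)$ other coordinates. Obtain $J'$ from $J$ by putting $j$ in place of the element in its block. The pair $(J,J')$ is exchangeable, and $J\cup J'=J\cup\{j\}$. The triangle inequality, Jensen's inequality and \eqref{eq:info} give
\[
\E\,\TV(P_J,P_{J'})\le10\sqrt{\frac{8(B+1)}{k(d-1)}}.
\]
On average, the output equals $J$ with probability at least $2/3$ under $P_J$. It equals $J$ with probability at most $1/3$ under $P_{J'}$, because $J\ne J'$. So the left-hand side is at least $1/3$, and $B=\Omega(kd)$.
\end{proof}

In each reduction below, the players hold consecutive parts of the stream and broadcast the memory state after their parts. With $m$ players this costs at most $mPM$ bits. Rows that depend on no player's input are given to the first player. Each unused feature $j$ receives one row $e_j$ whose label is pure noise, where $e_j$ is the $j$th coordinate vector.

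\begin{proof}[Proof of (a)]
Use $k$ blocks of $s$ features and $m=\lceil\log_2(100ks)\rceil$ players. Let $\mu_0$ be uniform on $\{0,1\}$, and let $\mu_1$ be the point mass at $1$. The stream contains two kinds of rows.
\begin{itemize}
\item For each block there is a row equal to $1$ on that block and $0$ elsewhere, with label $\sqrt\lambda$.
\item For each player $i$ and each of the $ks$ features $j$ there is a row $10s(1-\xi_{ij})e_j$, with label $0$.
\end{itemize}
The players add independent Gaussian noise to all labels. Then A1, A3 and A4 hold with $\beta^*=\sqrt\lambda\,\mathbf{1}_J$.

With probability at least $0.99$, every block feature $j\notin J$ has $\xi_{ij}=0$ for some $i$, and so $\|X_j\|\ge10s$. Columns in different blocks are orthogonal. Two columns in the same block have inner product $1$, and at least one of them is outside $J$, so their normalized inner product is at most $1/(10s)$. By Gershgorin's theorem, all eigenvalues of $\bar X^\top\bar X$ lie in $[0.9,1.1]$.

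The algorithm thus finds $J$ with probability at least $0.99\cdot0.9>2/3$. Lemma~\ref{lem:planted} gives $mPM=\Omega(ks)$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\sigma=1$ and $p\ge2$. Let
\[
m=\lceil C_0\lambda\ln\lambda\rceil,\qquad c=1+\sqrt{2\ln(200m)}.
\]
For a large absolute constant $C_0$, we have $m/c^2\ge\lambda$ for all $\lambda\ge2$.

Each player holds one row $e_j$ for every feature $j$, with label $\xi_{ij}$. One uniformly random feature has weight $1/c$, and all others have weight $0$. The columns are orthogonal, and the relevant feature has energy $m/c^2\ge\lambda$.

Let $\mu_0=\mathcal{N}(0,1)$, and let $\mu_1$ be $\mathcal{N}(1/c,1)$ conditioned on being at most $c$. The excluded event has probability at most $e^{-(c-1)^2/2}=1/(200m)$. Hence $d\mu_1/d\mu_0\le e/(1-1/200)\le4$. Moreover, using $\mu_1$ for the $m$ labels of the relevant feature changes the success probability by at most $1/200$. Lemma~\ref{lem:planted}, with one block of size $p$, gives $mPM=\Omega(p)$.
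\end{proof}

For part (c) we use the tree pointer-jumping bound of Chakrabarti, Cormode and McGregor~\cite{ccm} (see also~\cite{cw}). Take a complete $d$-ary tree with $m\ge2$ layers of vertices. Each internal vertex points to one of its children, and each leaf holds a bit. Each of $m$ players knows one layer. In every round the players broadcast in order from the leaves to the root. Computing the bit reached from the root in $m-1$ rounds, with error at most $1/3$, requires $\Omega(d/m^2)$ bits in total.

\begin{proof}[Proof of (c)]
Let $m=P+1$ and $d=\lfloor(p/4)^{1/P}\rfloor$. We may assume that $d\ge2$, since otherwise the claim is trivial. Then $d=\Omega(p^{1/P})$.

Give each leaf two new children, and read its bit as a pointer to one of them. The enlarged tree has at most $4d^P\le p$ vertices, and we make each vertex a feature. The stream contains the following rows.
\begin{itemize}
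\item There is a row $20e_{\mathrm{root}}$, with label $20^{P+2}\sqrt\lambda$.
\item If a vertex $v$ points to its child $v'$, the player who knows $v$ issues the row $e_v-20e_{v'}$, with label $0$.
\item For every other child $v''$ of $v$, the same player issues the row $20e_{v''}$, with label $0$.
\end{itemize}
The players appear in order from the leaves to the root, and they add independent Gaussian noise to all labels.

Let $\beta^*$ equal $20^{P+1-i}\sqrt\lambda$ at the vertex of depth $i$ on the pointer path, for $0\le i\le P+1$, and let it be zero elsewhere. This vector fits every noiseless label. It has $P+2\le k$ nonzero entries, each of energy at least $\lambda$. Since $P\le\log_2p$, it satisfies A3 with $U$ polynomial in $p$ and $\lambda/\sigma^2$.

Every column of the tree has norm at least $20$. It has a nonzero inner product with at most two other columns, and each such product equals $-20$. So the off-diagonal entries in each row of $\bar X^\top\bar X$ have total magnitude at most $0.1$, and A2 holds.

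The support of $\beta^*$ reveals the bit at the end of the path. Each pass corresponds to one round, so $(P+1)PM=\Omega(d/P^2)$.
\end{proof}

\end{document}
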